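# The mixing set with divisible capacities: a short proof via running maxima

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conforti and Zambelli proved that a linear function can be optimized over the mixing set with $n$ divisible capacities in $O(n^2)$ arithmetic operations, and that the convex hull of this set has an extended formulation with $O(n^2)$ variables, constraints and nonzero coefficients. We obtain both results from one elementary identity, which describes all feasible points through the running maximum of the lower bounds on the continuous variable.

**Keywords:** Mixing set, Divisible capacities, Shortest paths, Extended formulations.

## 1 Introduction

Given rationals $\beta_1,\dots,\beta_n$ and positive rationals $\theta_1,\dots,\theta_n$, consider the set

$$
M=\{(s,y)\in\mathbb R\times\mathbb Z^n \;:\; s\ge 0,\ \ s+\theta_k y_k\ge\beta_k \text{ for } k=1,\dots,n\}. \tag{1}
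$$

We assume throughout that $\theta_k/\theta_{k+1}$ is an integer for $k=1,\dots,n-1$, so the capacities $\theta_k$ are listed from largest to smallest. Then $M$ is called the *mixing set with divisible capacities*. Such sets come from lot-sizing. Without divisibility, linear optimization over (1) is NP-hard, as shown by Eisenbrand and Rothvoß [5].

An *extended formulation* of $\operatorname{conv}(M)$ is a linear system, in $(s,y)$ and further variables, whose solution set projects onto $\operatorname{conv}(M)$. For unit capacities, $\operatorname{conv}(M)$ was described by Günlük and Pochet [6], and a small extended formulation was found by Miller and Wolsey [8]. For divisible capacities, Zhao and de Farias [9] determined the vertices and extreme rays and deduced a polynomial algorithm; another algorithm is due to Di Summa [4]. Conforti, Di Summa and Wolsey [1] obtained a formulation with quadratically many variables and constraints by expanding $s$ with respect to the capacities.

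The simplest treatment that we know is that of Conforti and Zambelli [2]. They give an algorithm with $O(n^2)$ arithmetic operations, since used in real-time scheduling by Deppert and Jansen [3], and a formulation with $O(n^2)$ variables, constraints and nonzero coefficients. Their proof passes to a pure integer program, transforms it unimodularly and finds its extreme rays. An exchange argument then leaves two candidate values for the last variable, and an induction shows that the resulting dynamic program is correct. Finally, the formulation is assembled from the vertices and extreme rays.

We prove the same two results without these steps. The constraints of (1) say that $s$ is at least the maximum of

$$
0,\quad \beta_1-\theta_1y_1,\quad \dots,\quad \beta_n-\theta_ny_n .
$$

Read these numbers from left to right. At each step, note which number is the largest so far, how much the maximum has risen, and how far the current number lies below it. By divisibility, once the positions of the successive maxima are fixed, the rises and gaps lie in known arithmetic progressions. Conversely, any choice from these progressions gives a feasible point. This is Lemma 1 in Section 2, and it involves neither an objective function nor polyhedral theory. The algorithm (Section 3) and the formulation (Section 4) each follow directly from it.

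## 2 The decomposition

Set $\beta_0=0$. For real $x,x'$ and $\theta>0$, we write $x\equiv x'\pmod\theta$ if $(x-x')/\theta$ is an integer. The least nonnegative number congruent to $x$ is $x\bmod\theta=x-\theta\lfloor x/\theta\rfloor$. We use divisibility only in the following form: *a congruence modulo $\theta_l$ also holds modulo $\theta_k$ for every $k\ge l$.*

Let $D$ be the acyclic digraph with nodes $(j,k)$, $0\le j\le k\le n$, in which each node $(i,k-1)$, $1\le k\le n$, has one arc to $(i,k)$ and one to $(k,k)$. The nodes with second coordinate $k$ form *layer* $k$, and $A_k$ is the set of the $2k$ arcs entering this layer. Node $(j,k)$ will mean that after step $k$ the maximum is in position $j$. The arc $a$ from $(i,k-1)$ to $(j,k)$ receives two labels,

$$
\mu(a)=(\beta_j-\beta_i)\bmod\theta_k,\qquad \nu(a)=(\beta_j-\beta_k)\bmod\theta_k .
$$

By a *path* we always mean a directed path from $(0,0)$ to layer $n$.

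We work with vectors $(t,u,d)\in\mathbb R\times\mathbb R^n\times\mathbb R^n$. For a path $P$ with arcs $a_1,\dots,a_n$, put

$$
e_P=\bigl(0;\ \mu(a_1),\dots,\mu(a_n);\ \nu(a_1),\dots,\nu(a_n)\bigr).
$$

Let $E$ be the set of all the vectors $e_P$, and let

$$
K=\mathbb R_+\times\prod_{k=1}^n\theta_k\mathbb Z_+\times\prod_{k=1}^n\theta_k\mathbb Z_+ ,
$$

where $\mathbb R_+$ and $\mathbb Z_+$ include $0$. Finally, define the affine map $\Phi:(t,u,d)\mapsto(s,y)$ by

$$
s=t+\sum_{l=1}^n u_l,\qquad \theta_ky_k=\beta_k+d_k-\sum_{l=1}^k u_l\quad(k=1,\dots,n). \tag{2}
$$

**Lemma 1** $\;M=\Phi(E+K)$.

*Proof.* If $P$ has nodes $(j_0,0),\dots,(j_n,n)$, then $e_P+K$ is exactly the set of nonnegative vectors $(t,u,d)$ such that

$$
u_k\equiv\beta_{j_k}-\beta_{j_{k-1}},\qquad d_k\equiv\beta_{j_k}-\beta_k \pmod{\theta_k}\qquad(k=1,\dots,n). \tag{3}
$$

Let $(s,y)$ be the image of such a vector under $\Phi$. Then $s\ge0$ and $s+\theta_ky_k-\beta_k=t+d_k+\sum_{l>k}u_l\ge0$. The congruences for $u_1,\dots,u_k$ all hold modulo $\theta_k$, and their sum telescopes to $u_1+\dots+u_k\equiv\beta_{j_k}$. Since also $\beta_k+d_k\equiv\beta_{j_k}$, equation (2) gives $\theta_ky_k\equiv0\pmod{\theta_k}$. Hence $y$ is integral and $(s,y)\in M$.

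Conversely, let $(s,y)\in M$. Put $p_0=0$ and $p_k=\beta_k-\theta_ky_k$ for $k\ge1$, so that $s\ge p_k$ for all $k$. Let $j_k$ be the first index at which $\max\{p_0,\dots,p_k\}$ is attained. Then $j_0=0$ and $j_k\in\{j_{k-1},k\}$, so the nodes $(j_k,k)$ form a path. The numbers

$$
t=s-p_{j_n},\qquad u_k=p_{j_k}-p_{j_{k-1}},\qquad d_k=p_{j_k}-p_k
$$

are nonnegative. They satisfy (3) because $p_j\equiv\beta_j\pmod{\theta_k}$ whenever $j\le k$, and they satisfy (2) because $u_1+\dots+u_k=p_{j_k}$. $\square$

## 3 The algorithm

As in [2], comparisons and rounding count as arithmetic operations.

**Theorem 2** *Let $M$ be the set (1) with divisible capacities, and let $v\in\mathbb R^{n+1}$. With $O(n^2)$ arithmetic operations one can find a point minimizing $v_0s+\sum_{k=1}^n v_ky_k$ over $M$, or determine that this function is unbounded below on $M$.*

*Proof.* Put $h_k=v_k/\theta_k$ and $g_k=v_0-\sum_{l=k}^n h_l$. By Lemma 1 and (2), we have to minimize

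$$
\sum_{k=1}^n h_k\beta_k+v_0t+\sum_{k=1}^n(g_ku_k+h_kd_k)
$$

over $E+K$. In this set each coordinate can be increased without bound while the others stay fixed. So the problem is unbounded if any of $v_0,g_k,h_k$ is negative. Otherwise the minimum over $e_P+K$ is attained at $e_P$. It equals the constant $\sum_k h_k\beta_k$ plus the length of $P$, where an arc $a\in A_k$ has length $g_k\mu(a)+h_k\nu(a)$. Thus $\Phi(e_P)$ is optimal for any shortest path $P$. As $D$ is acyclic and has $n(n+1)$ arcs, computing the lengths, a shortest path and $\Phi(e_P)$ takes $O(n^2)$ operations. $\square$

**Remark 3** Suppose that $v$ is rational and that all input numbers have encoding size at most $C$. The product $N$ of the denominators of $v_0$ and of all $\theta_k,\beta_k,h_k$ has size $O(nC)$. The arc lengths and their sums along paths are integer multiples of $1/N^2$, of absolute value at most $n^22^{O(C)}$. The algorithm therefore works with numbers of size $O(nC)$. Charging each operation the size of its operands, as is done in [2], gives the bound $O(n^3C)$ stated there.

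## 4 The extended formulation

Let $F$ be the set of unit flows from $(0,0)$ to layer $n$. That is, $F$ consists of the vectors $z\ge0$, indexed by the arcs of $D$, such that

$$
\sum_{a\in A_1}z_a=1,\qquad \sum_{a\text{ enters }w}z_a=\sum_{a\text{ leaves }w}z_a\quad\text{for all nodes $w$ in layers }1,\dots,n-1 .
$$

By the usual decomposition of an acyclic flow into paths, $F$ is the convex hull of the incidence vectors of paths. (Follow arcs of positive flow from $(0,0)$ to layer $n$, subtract the largest possible multiple of this path, and repeat.)

**Theorem 4** *Let $M$ be the set (1) with divisible capacities. The equations (2), together with*

$$
z\in F,\qquad t\ge0,\qquad u_k\ge\sum_{a\in A_k}\mu(a)z_a,\qquad d_k\ge\sum_{a\in A_k}\nu(a)z_a\quad(k=1,\dots,n), \tag{4}
$$

*are an extended formulation of $\operatorname{conv}(M)$ with $O(n^2)$ variables, constraints and nonzero coefficients. If all $\theta_k,\beta_k$ have encoding size at most $C$, then every coefficient has size $O(C)$.*

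*Proof.* Taking convex hulls commutes with affine maps, sums of sets and Cartesian products. Hence Lemma 1 gives

$$
\operatorname{conv}(M)=\Phi\bigl(\operatorname{conv}(E)+\mathbb R_+^{2n+1}\bigr).
$$

The inequalities on $(t,u,d)$ in (4) read $(t,u,d)\ge Lz$, where the linear map $L$ sends the incidence vector of each path $P$ to $e_P$. So $L(F)=\operatorname{conv}(E)$, and the solutions of (4) project onto $\operatorname{conv}(E)+\mathbb R_+^{2n+1}$, as required.

Each of the $n(n+1)$ variables $z_a$ occurs in at most five constraints. The other $3n+2$ variables occur only in the $3n+2$ constraints outside the description of $F$. Each label is obtained from at most three input numbers by a constant number of operations, and so has size $O(C)$. $\square$

**Remark 5** The pure integer problem studied in [2] has integer data and integer $s$, and $s$ may have an arbitrary lower bound (written there as a constraint of capacity zero) or none. The same proof covers these variants.

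- A bound $s\ge\gamma$ becomes $s\ge0$ after translating $s$.
- If the data are integers, then $u$ is integral on $E+K$, so $s$ is an integer exactly when $t$ is. Requiring this replaces the factor $\mathbb R_+$ of $K$ by $\mathbb Z_+$, which changes neither the algorithm nor the formulation.
- If $s$ has no lower bound, keep only the paths through $(1,1)$ and replace the factor of $K$ for $u_1$ by $\theta_1\mathbb Z$. The proof of Lemma 1 applies with the maxima taken over $p_1,\dots,p_k$ for $k\ge1$, since the sign of $u_1$ was needed only for $s\ge0$. The algorithm then also reports unboundedness when $g_1\ne0$, and the inequality for $u_1$ is dropped from (4).

Up to numbering and a dummy sink, $D$ is the digraph that Conforti and Zambelli [2] extract from their dynamic program. We also follow them in using its flows to get a formulation, a technique that goes back to Martin, Rardin and Campbell [7]. Remainders of the right-hand sides already underlie the formulations in [1, 8], and splitting a sequence into its running maximum and the gap below it is a classical device for random walks and queues. What we add is Lemma 1. It attaches a path to every feasible point and gives the labels in closed form, so nothing has to be proved beforehand about optimal solutions, vertices or rays.

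**Example.** Take $\theta=(12,6,3)$ and $\beta=(3,5,1)$. Up to a change of variables, this is the instance used in [2]. Each cell below lists $(\mu,\nu)$ for the two arcs leaving $(i,k-1)$, first the arc to $(i,k)$ and then the arc to $(k,k)$.

| | $k=1$ | $k=2$ | $k=3$ |
|---|---|---|---|
| $i=0$ | $(0,9),\ (3,0)$ | $(0,1),\ (5,0)$ | $(0,2),\ (1,0)$ |
| $i=1$ | | $(0,4),\ (2,0)$ | $(0,2),\ (1,0)$ |
| $i=2$ | | | $(0,1),\ (2,0)$ |

For the objective $4s+12y_1+6y_2+3y_3$ we have $h=(1,1,1)$, $g=(1,2,3)$ and $\sum_kh_k\beta_k=9$. The shortest path has nodes $(0,0),(1,1),(2,2),(2,3)$ and length $3+4+1=8$. It gives $t=0$, $u=(3,2,0)$ and $d=(0,0,1)$. By (2), an optimal point is $s=5$, $y=(0,0,-1)$, of value $9+8=17$.

## References

[1] M. Conforti, M. Di Summa and L.A. Wolsey, The mixing set with divisible capacities, *Proceedings of IPCO XIII* (2008), 435–449.

[2] M. Conforti and G. Zambelli, The mixing set with divisible capacities: a simple approach, *Operations Research Letters* **37** (2009), 379–383.

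[3] M.A. Deppert and K. Jansen, The power of duality: response time analysis meets integer programming, arXiv:2210.02361, 2022.

[4] M. Di Summa, The mixing set with divisible capacities, manuscript, 2007 (as cited in [2]).

[5] F. Eisenbrand and T. Rothvoß, New hardness results for Diophantine approximation, *Proceedings of APPROX-RANDOM* (2009), 98–110.

[6] O. Günlük and Y. Pochet, Mixing mixed-integer inequalities, *Mathematical Programming* **90** (2001), 429–457.

[7] R.K. Martin, R.L. Rardin and B.A. Campbell, Polyhedral characterization of discrete dynamic programming, *Operations Research* **38** (1990), 127–138.

[8] A. Miller and L.A. Wolsey, Tight formulations for some simple MIPs and convex objective IPs, *Mathematical Programming B* **98** (2003), 73–88.

[9] M. Zhao and I. de Farias, The mixing-MIR set with divisible capacities, *Mathematical Programming* **115** (2008), 73–103.
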